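\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}
\allowdisplaybreaks

\title{A Short Convergence Proof for Federated Learning with Relative Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Nakakita, Kaneko, Takamaeda-Yamazaki, and Imaizumi for \textsc{Scaff-PD-IA}, a federated primal-dual algorithm whose client weights may be negative. We show that a sum of two squared distances grows in expectation by at most a fixed multiple of the gradient variance $\delta_g^2$ in each round. The rate $\mathcal{O}(\delta_g^2/R+1/R^2)$ after $R$ rounds follows at once, with explicit constants. The argument covers all the ambiguity sets in the statement of the theorem, while the original proof treats a smaller class, and it remains valid up to the threshold at which the solution can cease to be unique.
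\end{abstract}

\maketitle

\section{Introduction}

In federated learning, many clients train one model without pooling their data, and the result may serve some clients much better than others. \citet{nakakita2024} address this disparity through \textit{relative fairness}, which compares the large client losses with the small ones. Their formulation is a minimax problem in which the losses can receive negative weights, and they solve it with an algorithm named \textsc{Scaff-PD-IA}. Their main technical result, Theorem 3 of that paper, bounds the mean squared error after $R$ rounds by $\mathcal{O}(\delta_g^2/R+1/R^2)$.

A difficulty in this result is that three features interact: local stochastic steps, an extrapolated dual update, and negative weights. The original proof rests on thirteen auxiliary statements, two of them imported from \citet{yu2023}. It applies perturbed convexity inequalities to each client according to the sign of its weight, tracks two four-term potentials containing inner products, and analyzes a nonlinear recursion for the step sizes.

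In this study, we prove the theorem with one elementary proposition and two lemmas. The argument has three steps. First, we sum over the clients \textit{before} using strong convexity. The local updates then amount to one biased gradient of a strongly convex function, and the triangle inequality bounds the bias by a small multiple of the direction that the server actually takes, plus noise. Second, we absorb the extrapolation into a shift of the dual variable, so that the potential becomes a sum of two squares. Third, we let the inverse primal step size be affine in the round index, which reduces the analysis of the hyperparameters to one line.

Our contributions are the following.

\textbf{Proof.}
We establish the full statement of the convergence theorem for the unchanged algorithm. No lemma on federated or primal-dual methods is imported. The only results cited in the proof are the minimax theorem and the Lipschitz continuity of the gradient of a smooth convex function.

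\textbf{Theoretical Guarantee.}
Let $K$ be the largest $\ell^1$-norm of a weight vector, and let $m_f$ and $M_f$ be the convexity and smoothness constants of the losses. The original theorem is stated for $K<1+2m_f/M_f$, but its proof uses $K<1+m_f/(2M_f)$ \citep[Assumption 8]{nakakita2024}. Our proof needs only $(M_f-m_f)(K-1)<2m_f$, which is weaker than both and cannot be relaxed to equality.

\subsection{Related Works}

Accelerated primal-dual methods supply the outer structure of the algorithm. \citet{chambolle2011} obtain the rate $\mathcal{O}(1/R^2)$ for bilinear problems with one strongly convex side by varying the two step sizes while fixing their product. \citet{hamedani2021} extend this to nonbilinear couplings by extrapolating the dual gradient. We use the same scaling of the step sizes; closed-form schedules of this type appear, for example, in \citet{xie2019}. The shift of the dual variable is also a known device. \citet{bohm2020} use this change of variables to identify the method of \citet{malitsky2020} with a version of the splitting of \citet{tseng2000} that recycles gradients. We apply it to the dual variable alone.

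Local updates with control variates originate in \textsc{Scaffold} \citep{karimireddy2020}, whose analysis controls the drift of the local iterates. \citet{yu2023} combine them with primal-dual acceleration for nonnegative weights, and \citet{nakakita2024} extend that analysis to signed weights. These two works are the closest to ours, and we know of no other proof for signed weights. Splitting a stochastic gradient into noise and a relatively bounded bias is standard in minimization \citep{ajalloeian2020}. For minimization with uniform weights, \citet{dai2026} analyze \textsc{Scaffold} using strong convexity only after aggregation. What we add is the observation that these devices together replace the client-wise analysis of the signed minimax problem.

\subsection{Notation}

We write $[m]=\{1,\ldots,m\}$ and $[m]_0=\{0,\ldots,m\}$. The Euclidean norm is $\|\cdot\|$, and $D(x,y)=\|x-y\|^2/2$. The Euclidean projection onto a nonempty closed convex set $C$ is $\Pi_C$. Gradients are taken with respect to the model parameter $\theta$.

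\section{Preliminary}

\subsection{Minimax Problem for Relative Fairness}

Let $f=(f_1,\ldots,f_n)$ be the vector of the losses of $n$ clients, and let $\Theta\subset\R^d$ be nonempty and compact. For nonempty compact subsets $A,B$ of the probability simplex in $\R^n$ and $\varphi\in[0,1)$, the \textit{integrated ambiguity set} and its size are
\[
 \Lambda:=\left\{\frac{a-\varphi b}{1-\varphi};\ a\in A,\ b\in B\right\},\qquad
 K:=\max_{\lambda\in\Lambda}\sum_{i=1}^n|\lambda_i|.
\]
The set $\Lambda$ is compact, and the coordinates of each $\lambda\in\Lambda$ sum to one, so $K\ge1$. We consider
\begin{equation}\label{eq:problem}
 \min_{\theta\in\Theta}\max_{\lambda\in\Lambda}F(\theta,\lambda),\qquad F(\theta,\lambda):=\langle\lambda,f(\theta)\rangle.
\end{equation}
A \textit{solution} is a pair $(\theta^\star,\lambda^\star)\in\Theta\times\Lambda$ such that
\begin{equation}\label{eq:saddle}
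 F(\theta^\star,\lambda)\le F(\theta^\star,\lambda^\star)\le F(\theta,\lambda^\star)
 \qquad\text{for all }(\theta,\lambda)\in\Theta\times\Lambda.
\end{equation}
Such a pair necessarily attains the value of \eqref{eq:problem}.

\subsection{Learning Algorithm}

We recall \textsc{Scaff-PD-IA} \citep[Algorithms 1 and 2]{nakakita2024}, writing its two quadratic subproblems as projections. Let $J\in\N$ be the number of local steps. The samples $\{\xi_{i,j}^r;\ i\in[n],j\in[J]_0,r\in\N\}$ are independent, and $\nabla f_i(\theta,\xi_{i,j}^r)$ denotes a stochastic gradient of $f_i$. Starting from $(\theta^1,\lambda^1)=(\theta^0,\lambda^0)\in\Theta\times\Lambda$, round $r\ge1$ proceeds as follows.

The server first updates the weights using the exact losses:
\begin{equation}\label{eq:alg:dual}
 \lambda^{r+1}=\Pi_\Lambda\Big(\lambda^r+\sigma_r\big[(1+\varsigma_r)f(\theta^r)-\varsigma_rf(\theta^{r-1})\big]\Big).
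\end{equation}
With the control variates $c_i=\nabla f_i(\theta^r,\xi_{i,0}^r)$ and $c=\sum_i\lambda_i^{r+1}c_i$, client $i$ starts from $u_{i,0}=\theta^r$ and computes
\begin{equation}\label{eq:alg:local}
 g_{i,j}=\nabla f_i(u_{i,j-1},\xi_{i,j}^r),\qquad
 u_{i,j}=u_{i,j-1}-\eta_r(g_{i,j}-c_i+c),\qquad j\in[J].
\end{equation}
The server then aggregates the local displacements:
\begin{equation}\label{eq:alg:primal}
 G^r=\sum_{i=1}^n\lambda_i^{r+1}\,\frac{\theta^r-u_{i,J}}{J\eta_r},\qquad
 \theta^{r+1}=\Pi_\Theta(\theta^r-\tau_rG^r).
\end{equation}

\section{Theoretical Analysis}

\subsection{Assumptions}

We work under Assumptions 3--7 of \citet{nakakita2024}, restated below.

\begin{assumption}\label{as:sets}
Both $\Theta$ and $\Lambda$ are convex.
\end{assumption}

\begin{assumption}[curvature of the losses]\label{as:risk}
Each $f_i:\R^d\to[0,\infty)$ is continuously differentiable, and there are $M_f\ge m_f>0$ with
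\[
 \frac{m_f}{2}\|x-y\|^2\le f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\le\frac{M_f}{2}\|x-y\|^2
 \qquad(i\in[n],\ x,y\in\R^d).
\]
\end{assumption}

\begin{assumption}[gradient noise]\label{as:sg}
There is $\delta_g\ge0$ such that, for all $i,j,r$ and $\theta\in\R^d$, the error $\nabla f_i(\theta,\xi_{i,j}^r)-\nabla f_i(\theta)$ has mean zero and mean squared norm at most $\delta_g^2$.
\end{assumption}

\begin{assumption}\label{as:lip}
There is $L_{\lambda\theta}>0$ with $\|f(\theta)-f(\theta')\|\le L_{\lambda\theta}\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$.
\end{assumption}

\begin{assumption}[inactive projection]\label{as:noproj}
Along the run under consideration, $\theta^r-\tau_rG^r\in\Theta$ almost surely in every round.
\end{assumption}

Assumption \ref{as:risk} implies that each $\nabla f_i$ is $M_f$-Lipschitz on $\R^d$ \citep[Theorem 2.1.5]{nesterov2004}.

\subsection{Convergence Statement}

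Define
\[
 \mu:=m_f-\frac{(M_f-m_f)(K-1)}{2},\qquad L:=KM_f,
\]
so that $\mu\le L$. When $\mu>0$, we take any $\tau_0\in(0,1/(4L)]$ and any numbers $\omega_r\in(0,1]$, for instance $\tau_0=1/(4L)$ and $\omega_r=1$, and set
\begin{equation}\label{eq:hyper}
 \frac1{\tau_r}=\frac1{\tau_0}+\frac{\mu r}{4},\qquad
 \sigma_r=\frac{1}{4L_{\lambda\theta}^2\tau_r},\qquad
 \varsigma_r=\frac{\sigma_{r-1}}{\sigma_r},\qquad
 \eta_r=\frac{\omega_r\sqrt{\mu\tau_r}}{12JL}.
\end{equation}
Here $r\ge0$ in the first two formulas and $r\ge1$ in the last two.

\begin{theorem}[convergence of \textsc{Scaff-PD-IA}]\label{thm:main}
Let Assumptions \ref{as:sets}--\ref{as:noproj} hold, and let $\mu>0$, which is the case whenever $K<1+2m_f/M_f$. Then the set of solutions of \eqref{eq:problem} is $\{\theta^\star\}\times\Lambda^\star$ for a unique $\theta^\star\in\Theta$ and a nonempty $\Lambda^\star\subset\Lambda$. With the hyperparameters \eqref{eq:hyper}, for all $R\in\N$, $\theta^0\in\Theta$, $\lambda^0\in\Lambda$, and $\lambda^\star\in\Lambda^\star$,
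\begin{equation}\label{eq:main}
 \Ep\big[\|\theta^{R+1}-\theta^\star\|^2\big]
 \le\frac{C_1\delta_g^2}{R}+\frac{C_2}{R^2}\Big(D(\theta^\star,\theta^0)+D(\lambda^\star,\lambda^0)\Big),
\end{equation}
where $C_1=\max\{1,192K^2/\mu^2\}$ and $C_2=\max\{1,32/(\mu\tau_0)^2,128L_{\lambda\theta}^2/\mu^2\}$.
\end{theorem}

The proof is given in Appendices \ref{app:unique} and \ref{app:conv}. The bound in Theorem 3 of \citet{nakakita2024} is \eqref{eq:main} with $F(\theta^0,\lambda^\star)-F(\theta^\star,\lambda^0)$ added inside the parentheses. This term is nonnegative by \eqref{eq:saddle}, so Theorem \ref{thm:main} contains that result.

The simplification does not rely on making the local steps negligible. The choice $\omega_r=1$ gives $\eta_r$ of order $r^{-1/2}$, whereas the original proof uses $\eta_r$ of order $r^{-1}$. Appendix \ref{app:variants} shows that the same argument also handles the original hyperparameters, and that it gives the same rate in $R$ without Assumption \ref{as:noproj}.

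\begin{example}[sharpness of $\mu>0$]
Let $m_f<M_f$, $\Theta=[-1,1]$, $f_1(\theta)=m_f\theta^2/2$, and $f_2(\theta)=M_f\theta^2/2$. Take $A=\{(1,0)\}$, $B=\{(0,1)\}$, and $\varphi=m_f/M_f$. The only element of $\Lambda$ is $(M_f,-m_f)/(M_f-m_f)$. Hence $\mu=0$ and $F\equiv0$, and uniqueness fails.
\end{example}

\section{Conclusion}

We derived the convergence theorem for \textsc{Scaff-PD-IA} from a one-round estimate for a sum of two squares. In this derivation, negative weights matter only through the constants $\mu$ and $K$. This shortens the proof and lets it cover every ambiguity set allowed by the original statement.

\appendix

\section{Uniqueness of Solutions}\label{app:unique}

The following proposition is the only place where we distinguish positive from negative weights. The constant $\mu$ and the uniqueness assertion already appear in \citet[Proposition 10]{nakakita2024}.

\begin{proposition}\label{prop:unique}
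Let Assumptions \ref{as:sets} and \ref{as:risk} hold, and let $\mu>0$. For all $\lambda\in\Lambda$ and $x,y\in\R^d$,
\begin{equation}\label{eq:curv}
 \frac\mu2\|x-y\|^2\le F(x,\lambda)-F(y,\lambda)-\langle\nabla F(y,\lambda),x-y\rangle\le\frac L2\|x-y\|^2.
\end{equation}
Moreover, the set of solutions of \eqref{eq:problem} has the form $\{\theta^\star\}\times\Lambda^\star$ with $\Lambda^\star\ne\varnothing$.
\end{proposition}

\begin{proof}
If the negative coordinates of $\lambda$ sum to $-\nu$, then the others sum to $1+\nu$, and $1+2\nu\le K$. Thus $(1+\nu)m_f-\nu M_f\ge\mu$ and $(1+\nu)M_f\le L$, and Assumption \ref{as:risk} gives \eqref{eq:curv}.

Let $p(\theta)=\max_{\lambda\in\Lambda}F(\theta,\lambda)$ and $q(\lambda)=\min_{\theta\in\Theta}F(\theta,\lambda)$. Since $F$ is continuous and convex-concave on a product of compact convex sets, the minimax theorem \citep{sion1958} gives $\min_\Theta p=\max_\Lambda q$. Condition \eqref{eq:saddle} means $p(\theta^\star)=q(\lambda^\star)$, so the solutions form the nonempty product $(\argmin p)\times(\argmax q)$. For a fixed $\lambda^\star$ in the second factor, every point of the first factor minimizes the strongly convex function $F(\cdot,\lambda^\star)$ on $\Theta$. Hence the first factor is a singleton.
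\end{proof}

\section{Convergence Guarantee of \textsc{Scaff-PD-IA}}\label{app:conv}

Throughout this section, Assumptions \ref{as:sets}--\ref{as:lip} hold and $\mu>0$. Let $\Ep_r$ denote the expectation conditional on the samples of the rounds before $r$, and put $|X|_r:=(\Ep_r\|X\|^2)^{1/2}$. These samples determine $\theta^r$ and, by \eqref{eq:alg:dual}, also $\lambda^{r+1}$.

\subsection{Technical Lemmas}

The first lemma is all that we need to know about the local updates.

\begin{lemma}[local updates as a biased gradient]\label{lem:bias}
If $h:=J\eta_r\le1/(4L)$, then $G^r=\nabla F(\theta^r,\lambda^{r+1})+b+\zeta$, where
\[
 \Ep_r\zeta=0,\qquad|\zeta|_r\le K\delta_g,\qquad|b|_r\le2Lh\big(|G^r|_r+4K\delta_g\big).
\]
\end{lemma}

\begin{proof}
For an array $(X_{i,j})_{i\in[n],j\in[J]}$, write $\mathsf{S}[X_{i,j}]=J^{-1}\sum_{i,j}\lambda_i^{r+1}X_{i,j}$. The triangle inequality gives $|\mathsf{S}[X_{i,j}]|_r\le K\max_{i,j}|X_{i,j}|_r$. Since the weights sum to one, $G^r=\mathsf{S}[g_{i,j}-c_i+c]=\mathsf{S}[g_{i,j}]$. The decomposition therefore holds with
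\[
 b=\mathsf{S}\big[\nabla f_i(u_{i,j-1})-\nabla f_i(\theta^r)\big],\qquad
 \zeta=\mathsf{S}\big[g_{i,j}-\nabla f_i(u_{i,j-1})\big].
\]
The claims on $\zeta$ follow from Assumption \ref{as:sg}, because $\xi_{i,j}^r$ is independent of the earlier rounds and $u_{i,j-1}$.

Let $\rho=\max_{i,j}|u_{i,j}-\theta^r|_r$, which is finite by induction on $j$. Since each $\nabla f_i$ is $M_f$-Lipschitz,
\[
 |b|_r\le L\rho,\qquad|g_{i,j}-c_i|_r\le M_f\rho+2\delta_g.
\]
As $c=G^r-\mathsf{S}[g_{i,j}-c_i]$, every local direction satisfies
\[
 |g_{i,j}-c_i+c|_r\le|G^r|_r+(1+K)(M_f\rho+2\delta_g)\le|G^r|_r+2L\rho+4K\delta_g.
\]
Summing at most $J$ steps of \eqref{eq:alg:local} gives $\rho\le h(|G^r|_r+2L\rho+4K\delta_g)$. Since $2Lh\le1/2$, we obtain $\rho\le2h(|G^r|_r+4K\delta_g)$, and the bound on $b$ follows.
\end{proof}

Fix a solution $(\theta^\star,\lambda^\star)$. For $r\ge1$, define the shifted dual variable and the potential by
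\[
 z^r:=\lambda^r+\sigma_{r-1}\big(f(\theta^r)-f(\theta^{r-1})\big),\qquad
 W_r:=\frac{\|\theta^r-\theta^\star\|^2}{\tau_{r-1}^2}+4L_{\lambda\theta}^2\|z^r-\lambda^\star\|^2.
\]
Because $\sigma_r\varsigma_r=\sigma_{r-1}$, the update \eqref{eq:alg:dual} reads $\lambda^{r+1}=\Pi_\Lambda(z^r+\sigma_rf(\theta^r))$. The step sizes in \eqref{eq:hyper} satisfy
\begin{equation}\label{eq:steps}
 \mu\tau_r\le L\tau_r\le\frac14,\qquad
 \frac1{\tau_r^2}-\frac{\mu}{2\tau_r}\le\frac1{\tau_{r-1}^2},
\end{equation}
where the last inequality comes from expanding $\tau_{r-1}^{-2}=(\tau_r^{-1}-\mu/4)^2$.

\begin{lemma}[one round]\label{lem:round}
Let $v^r:=(\theta^r-\theta^{r+1})/\tau_r$. With the hyperparameters \eqref{eq:hyper}, for all $r\ge1$,
\[
 \Ep_rW_{r+1}\le W_r+12K^2\delta_g^2+\frac14\big(\omega_r^2|G^r|_r^2-|v^r|_r^2\big).
\]
\end{lemma}

\begin{proof}
We drop the index $r$ from $\tau_r,\sigma_r,G^r,v^r$, and put $e=\theta^r-\theta^\star$ and $g=\nabla F(\theta^r,\lambda^{r+1})$. Note that $\theta^{r+1}-\theta^\star=e-\tau v$. If $x^+=\Pi_C(x+w)$ and $y\in C$, the projection inequality $\langle x+w-x^+,y-x^+\rangle\le0$ can be written as
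\begin{equation}\label{eq:proj}
 \|x^+-y\|^2\le\|x-y\|^2-\|x^+-x\|^2+2\langle w,x^+-y\rangle.
\end{equation}
For the primal update, it gives
\begin{equation}\label{eq:primal}
 \frac{\|\theta^{r+1}-\theta^\star\|^2}{\tau^2}\le\frac{\|e\|^2}{\tau^2}-\|v\|^2-\frac2\tau\langle G,e-\tau v\rangle.
\end{equation}
For the dual update, it gives $\|\lambda^{r+1}-\lambda^\star\|^2\le\|z^r-\lambda^\star\|^2+2\sigma\langle f(\theta^r),\lambda^{r+1}-\lambda^\star\rangle$. We insert this into the expansion of $\|z^{r+1}-\lambda^\star\|^2=\|\lambda^{r+1}-\lambda^\star+\sigma(f(\theta^{r+1})-f(\theta^r))\|^2$ and use Assumption \ref{as:lip} to get
\begin{equation}\label{eq:dual}
 \|z^{r+1}-\lambda^\star\|^2\le\|z^r-\lambda^\star\|^2+2\sigma\langle f(\theta^{r+1}),\lambda^{r+1}-\lambda^\star\rangle+\sigma^2\tau^2L_{\lambda\theta}^2\|v\|^2.
\end{equation}
By \eqref{eq:saddle}, and then by the two sides of \eqref{eq:curv} with $y=\theta^r$, the inner product satisfies
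\begin{equation}\label{eq:gap}
\begin{split}
 \langle f(\theta^{r+1}),\lambda^{r+1}-\lambda^\star\rangle
 &\le F(\theta^{r+1},\lambda^{r+1})-F(\theta^\star,\lambda^{r+1})\\
 &\le\langle g,e-\tau v\rangle+\frac{L\tau^2}{2}\|v\|^2-\frac\mu2\|e\|^2.
\end{split}
\end{equation}
Now add $4L_{\lambda\theta}^2=1/(\sigma\tau)$ times \eqref{eq:dual} to \eqref{eq:primal}. Lemma \ref{lem:bias} applies, since $2LJ\eta_r=\omega_r\sqrt{\mu\tau}/6\le1/12$, and gives $G-g=b+\zeta$. Using \eqref{eq:gap} and then \eqref{eq:steps}, we find
\begin{align*}
 W_{r+1}
 &\le\Big(\frac1{\tau^2}-\frac\mu\tau\Big)\|e\|^2+4L_{\lambda\theta}^2\|z^r-\lambda^\star\|^2
   -\Big(\frac34-L\tau\Big)\|v\|^2-\frac2\tau\langle G-g,e-\tau v\rangle\\
 &\le W_r-\frac{\mu}{2\tau}\|e\|^2-\frac12\|v\|^2-\frac2\tau\langle b+\zeta,e\rangle+2\langle b+\zeta,v\rangle.
\end{align*}
We have $\Ep_r\langle\zeta,e\rangle=0$, and Young's inequality gives
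\begin{equation}\label{eq:young}
 -\frac2\tau\langle b,e\rangle\le\frac{\mu}{2\tau}\|e\|^2+\frac{2}{\mu\tau}\|b\|^2,\qquad
 2\langle b+\zeta,v\rangle\le\frac14\|v\|^2+8\|b\|^2+8\|\zeta\|^2.
\end{equation}
Since $8\le2/(\mu\tau)$, it follows that
\[
 \Ep_rW_{r+1}\le W_r+8K^2\delta_g^2+\frac{4}{\mu\tau}|b|_r^2-\frac14|v|_r^2.
\]
Finally, Lemma \ref{lem:bias} yields
\[
 \frac{4}{\mu\tau}|b|_r^2\le\frac{\omega_r^2}{9}\big(|G|_r+4K\delta_g\big)^2\le\frac{\omega_r^2}{4}|G|_r^2+4K^2\delta_g^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $K<1+2m_f/M_f$, then $\mu\ge m_f-M_f(K-1)/2>0$. Proposition \ref{prop:unique} describes the set of solutions. Assumption \ref{as:noproj} says that $v^r=G^r$, so Lemma \ref{lem:round} gives $\Ep W_{r+1}\le\Ep W_r+12K^2\delta_g^2$. Since $\tau_R\le4/(\mu R)$,
\[
 \Ep\big[\|\theta^{R+1}-\theta^\star\|^2\big]\le\tau_R^2\,\Ep W_{R+1}\le\frac{16}{\mu^2R^2}\big(W_1+12K^2\delta_g^2R\big).
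\]
The initialization gives $z^1=\lambda^0$, and hence $W_1=2\tau_0^{-2}D(\theta^\star,\theta^0)+8L_{\lambda\theta}^2D(\lambda^\star,\lambda^0)$. This is \eqref{eq:main}.
\end{proof}

\section{On Variants of the Setting}\label{app:variants}

We record three by-products of the argument. None of them is needed for Theorem \ref{thm:main}.

\begin{remark}[active projections]
Let $H=\max_{\Theta\times\Lambda}\|\nabla F\|$, and drop Assumption \ref{as:noproj}. Lemma \ref{lem:bias} gives $|G^r|_r\le H+K\delta_g+(|G^r|_r+4K\delta_g)/12$, so $|G^r|_r\le2(H+K\delta_g)$. Lemma \ref{lem:round} then gives $\Ep_rW_{r+1}\le W_r+14K^2\delta_g^2+2\omega_r^2H^2$. With $\omega_r=1/r$, we obtain
\[
 \Ep\big[\|\theta^{R+1}-\theta^\star\|^2\big]\le\frac{16}{\mu^2R^2}\big(W_1+4H^2+14K^2\delta_g^2R\big).
\]
\end{remark}

\begin{remark}[the original hyperparameters]
Assumption 8 of \citet{nakakita2024} prescribes $\tau_r^{-2}=\tau_{r-1}^{-2}+\kappa\tau_{r-1}^{-1}$ with $\kappa=m_f/4-M_f(K-1)/2\in(0,\mu/4]$ and $\tau_0\le1/(1200L)$. It also has $\varsigma_r=\sigma_{r-1}/\sigma_r$, $J\eta_r\le\tau_r$, and a constant product $\sigma_r\tau_r\le1/(4L_{\lambda\theta}^2)$. We may enlarge $L_{\lambda\theta}$ to make the last inequality an equality. These step sizes satisfy \eqref{eq:steps} and $\tau_r^{-1}\ge\tau_{r-1}^{-1}+\kappa/3$.

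Consequently, $J\eta_r\le\sqrt{\mu\tau_r}/(12L)$ and the proof of Lemma \ref{lem:round} applies in all but the finitely many rounds with $\tau_r>\mu/(144L^2)$. In those rounds, replace the right-hand side of the first inequality in \eqref{eq:young} by $\|e\|^2/(8\tau^2)+8\|b\|^2$. We have $\|e\|^2/(8\tau^2)\le W_r$ by \eqref{eq:steps}, and $16|b|_r^2\le(|G|_r+4K\delta_g)^2/9$ by Lemma \ref{lem:bias}. Under Assumption \ref{as:noproj}, this gives $\Ep_rW_{r+1}\le2W_r+12K^2\delta_g^2$. Since $\tau_R\le3/(\kappa R)$, the bound \eqref{eq:main} holds for every such schedule, with other constants $C_1$ and $C_2$.
\end{remark}

\begin{remark}[regularized weights]
\citet{yu2023} and the appendix of \citet{nakakita2024} allow the objective $F(\theta,\lambda)-\psi(\lambda)$ with a smooth convex $\psi$, and replace \eqref{eq:alg:dual} by the corresponding proximal step. The minimax argument in Proposition \ref{prop:unique} is unchanged. The right-hand side of \eqref{eq:dual} gains $2\sigma(\psi(\lambda^\star)-\psi(\lambda^{r+1}))$, and that of \eqref{eq:gap} gains $\psi(\lambda^{r+1})-\psi(\lambda^\star)$. These terms cancel, so Theorem \ref{thm:main} holds with the same constants.
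\end{remark}

\end{document}
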